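# Rough Observational Priors Make Treatment Decisions Easy: Minimax Rates for Residual Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials are expensive, while observational records are plentiful but confounded. E. Gao et al. (2026) propose spending a trial only on the confounding bias, on the premise that the bias, of smoothness $\beta$, is smoother than the observational contrast, of smoothness $\alpha$. Their theory concerns estimation. We determine what the premise is worth for *treatment decisions*.

With $n$ participants and $d$ covariates, the estimation rate gives regret $n^{-\beta/(2\beta+d)}$, which is optimal when the observational contrast is zero. We prove that for almost every $\alpha$-Hölder contrast with $\alpha<\min(2,d,\beta)$, the optimal rate against the worst bias is instead
$$n^{-2\beta/(2\beta+d-\min(\alpha,1))}.$$
No margin condition is assumed. We show that it holds automatically, simultaneously for all smoother biases, including those chosen with knowledge of the contrast. A trial with a constant number of stages attains the rate, and every non-adaptive trial is polynomially slower. We also characterize the minimax risk of an arbitrary observational prior, up to logarithms and the radius of the bias class.

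## 1 Introduction

The usual reason to estimate a conditional average treatment effect (CATE) $\tau$ is to decide whom to treat. An observational study reveals a contrast $\tau_o$, which differs from $\tau$ by an unknown bias $\delta$. The R-Design framework of E. Gao et al. (2026), building on Kallus et al. (2018), freezes an estimate of $\tau_o$ and runs an adaptive trial to learn $\delta$.

**Motivation.** For a Gaussian process with fixed hyperparameters, R-Design's estimation criteria depend only on posterior covariances, so the values of $\tau_o$ do not affect recruitment. Those values steer the trial through the policy criterion. For that task, the paper gives experiments but no rates.

> **Key Question:** How many participants does it take to turn a confounded observational model into a near-optimal policy, and does adaptive recruitment reduce that number?

**Challenges.** ① *The margin is unknown.* Fast rates require that few people have $\tau\approx0$. This is normally assumed, although it concerns the very function that confounding hides. ② *The bias moves last.* It ranges over an infinite-dimensional ball and may be tailored to cancel $\tau_o$. ③ *Two geometries interact.* The decision boundary inherits the roughness of $\tau_o$, while outcomes can be pooled at the scale set by $\delta$.

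**Contributions.** ① *The value of any prior.* A covering functional of $\tau_o$ governs the minimax risk (Theorem 1). ② *An automatic margin.* Almost every rough function resists cancellation by all smoother functions at once (Theorem 2). ③ *Optimal rates.* We give a staged design and matching lower bounds (Theorem 3).

The table summarizes the regret rates, with $b=\min(\alpha,1)$.

| Observational contrast | Margin | Non-adaptive trial | Adaptive trial |
|---|---|---|---|
| Unavailable | none | $n^{-\alpha/(2\alpha+d)}$ | same |
| Unavailable (known bounds, Sec. 6) | assumed | $n^{-2\alpha/(2\alpha+d)}$ | $n^{-2\alpha/(2\alpha+d-b)}$, up to logs |
| Known, equal to zero | none | $n^{-\beta/(2\beta+d)}$ | same |
| **Known, almost every** | **proved** | $n^{-2\beta/(2\beta+d)}$ | $n^{-2\beta/(2\beta+d-b)}$ |

## 2 Preliminaries and Problem Setup

Covariates lie in $\mathcal X=[0,1]^d$. We write $|\cdot|$ for Lebesgue measure and for the maximum norm. Functions in $C^r$ have bounded derivatives up to order $\lceil r\rceil-1$, the highest being Hölder of order $r-\lceil r\rceil+1$. For $h=2^{-j}\le1$, an *$h$-cube* is a cell of the dyadic partition of side $h$.

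### 2.1 Causal Estimands and Targets

For a policy $\hat\pi:\mathcal X\to\{0,1\}$ and a target population $p_{\rm tar}$, let
$$\mathcal L_s(\hat\pi)=\int|\tau|^s\,\mathbf 1\{\hat\pi\ne\mathbf 1(\tau>0)\}\,dp_{\rm tar},\qquad s\in\{0,1\}.$$
Thus $\mathcal L_0$ is the average policy error and $\mathcal L_1$ is the regret. Except in Theorem 1 and Lemma B, $p_{\rm tar}$ has a density bounded above and away from zero.

### 2.2 Data Sources

Write $\tau=\tau_o+\delta$, where $|\tau_o|\le1$ and
$$\delta\in\mathcal H_L=\{\delta:\|\delta\|_{C^\beta}\le L\},\qquad L\ge4.$$

The trial sees a pool of $n_P\ge n$ independent uniform covariates. It recruits at most $n$ units, each once, and chooses their arms. Arm $t$ at $x$ yields $Y=\mu_0(x)+t\tau(x)+N(0,1)$, with independent noise. The baseline $\mu_0$ is any measurable function with $|\mu_0|\le1$.

Our staged design needs only an estimate of $\tau_o$.

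**Assumption 1.** The estimate $\hat\tau_o$ is independent of the pool and the trial noise. It satisfies $|\hat\tau_o|\le1$ and $\sup_x\|\hat\tau_o(x)-\tau_o(x)\|_{L^q(\mathbb P)}\le C_q\varepsilon_O$ for every $q<\infty$.

A known contrast has $\varepsilon_O=0$. The usual local polynomial rate for $\alpha$-Hölder arm means and $n_O$ records is $\varepsilon_O=n_O^{-\alpha/(2\alpha+d)}$.

### 2.3 Problem Setup

> **Design Objective.** Determine
> $$\mathfrak R_s(n,n_P;\tau_o)=\inf\ \sup_{\delta\in\mathcal H_L,\ \mu_0}\mathbb E\,\mathcal L_s(\hat\pi),$$
> where the infimum is over all adaptive designs and output rules, which may use $\tau_o$.

We write $\mathfrak R_s^{\rm fix}$ when recruitment and assignment cannot depend on trial outcomes.

"Almost every" refers to *prevalence* (Hunt et al., 1992). A Borel set $\mathcal G\subset C^\alpha$ is prevalent if some random $B\in C^\alpha$ with compactly supported law satisfies $\mathbb P(f_0+B\in\mathcal G)=1$ for every $f_0\in C^\alpha$. Prevalent sets are dense and closed under countable intersections. In finite dimensions they are the sets of full Lebesgue measure.

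## 3 Principles for Residual Policy Design

**From precision to coverage.** Learning $\delta$ to precision $h^\beta$ on one $h$-cube costs about $h^{-2\beta}$ participants. This settles every decision in the cube outside the band $\{|\tau|\le h^\beta\}$.

**Principle 1.** *The cost of a decision boundary is the number of residual-scale cubes needed to cover it.*

**From nuisance to protection.** Decisions are hardest when the bias flattens $\tau$ to nearly zero over a region. On an $h$-cube, the bias is a polynomial up to an error of order $h^\beta$, while a rough prior has features of size $h^\alpha\gg h^\beta$.

**Principle 2.** *Structure that the bias cannot cancel keeps treatment effects away from zero.*

## 4 The Staged Residual Design

Let $\|\tau_o\|_{C^\alpha}\le1$, $\beta>\alpha$ and $b=\min(\alpha,1)$. Let $\Lambda=\Lambda(d,\alpha,\beta,L)$ bound the $b$-Hölder seminorm of $\tau$. The target precision is
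$$\varepsilon=n^{-\beta/(2\beta+d-b)}+n_P^{-\beta/(2\beta+d)}+\varepsilon_O.\tag{1}$$

Let $K$ be the least integer with $(b/\beta)^{K-1}<1-b/(2\beta+d)$. In particular, **$K=2$ whenever $\beta\ge3b/2$**. Define $\rho\in(b/\beta,1)$ by $\rho^{K-1}=1-b/(2\beta+d)$. Let $h_k$ be the largest dyadic number not exceeding $\min(1,\varepsilon^{\rho^{K-k}/\beta})$.

Let $\Pi_h(x,y)$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree $<\beta$ on each $h$-cube. Split the pool into $K$ parts of size $\lfloor n_P/K\rfloor$ and set $A_1=\mathcal X$.

**Algorithm 1.** For $k=1,\dots,K$:

1. **Screen** (if $k\ge2$). Examine each $h_k$-cube $Q\subset A_{k-1}$, with centre $x_Q$. If $|\hat\tau_{k-1}(x_Q)|>(\Lambda+1)h_k^b$, set $\hat\pi=\mathbf 1\{\hat\tau_{k-1}(x_Q)>0\}$ on $Q$. The remaining cubes form $A_k$. Stop if there are none.
2. **Recruit.** Put $m_k=\lfloor\min\{n_P/K,\ n/(2K|A_k|)\}\rfloor$. Among the first $m_k$ units of part $k$, enrol those in $A_k$, with arms $T_i$ assigned by fair coins. If there are more than $n/K$ such units, abort with an arbitrary policy instead.
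3. **Repair.** With $Z_i=2(2T_i-1)Y_i$, set
$$\hat\tau_k(x)=\hat\tau_o(x)+\frac1{m_k}\sum_{i\text{ enrolled at stage }k}\Pi_{h_k}(x,X_i)\{Z_i-\hat\tau_o(X_i)\},\qquad x\in A_k.$$

Finally set $\hat\pi=\mathbf 1\{\hat\tau_K>0\}$ on $A_K$.

## 5 Theoretical Analysis

We first treat an arbitrary prior, then establish the automatic margin, and finally derive the rates. All proofs are in the Appendix.

### 5.1 Sample Complexity: The Value of an Arbitrary Prior

Define
$$\Psi_L(m)=\sup_{\delta\in\mathcal H_L}\ \sup_{h=2^{-j}}\ h^{s\beta}\min_S\ p_{\rm tar}\big(\{|\tau_o+\delta|\le h^\beta\}\setminus S\big),$$
where $S$ ranges over unions of at most $mh^{2\beta}$ $h$-cubes.

**Theorem 1 (Covering characterization).** *For every measurable $\tau_o$ with $|\tau_o|\le1$, every probability measure $p_{\rm tar}$ and every $n\ge2$,*
$$c\,\Psi_{L-2}(Cn)\ \le\ \mathfrak R_s(n,\infty;\tau_o)\ \le\ C\log n\cdot\Psi_L\!\Big(\frac{n}{C\log^2n}\Big)+\frac Cn.$$
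*The constants depend only on $d,\beta,L$.*

**Interpretation.** The risk comes from the undecided population that the budget cannot cover. The functional involves no trial data.

### 5.2 The Automatic Margin

Define the uniform margin constant
$$\Gamma(f)=\sup_{\delta\in\mathcal H_L}\ \sup_{t>0}\ \frac{|\{x:|f(x)+\delta(x)|\le t\}|}{t}.$$

**Theorem 2 (Rough functions cannot be cancelled).** *Let $0<\alpha<\min(2,d)$. Almost every $f\in C^\alpha$ has $\Gamma(f)<\infty$ for all $\beta>\alpha$ and all $L$. The same holds for almost every path of a Matérn Gaussian field of smoothness $\alpha$.*

**Interpretation.** The condition $\beta>\alpha$ is exactly R-Design's premise. It cannot be dropped, since otherwise $\delta=-f$ is allowed for large $L$. The conclusion also fails for $\alpha>d$: subtracting a Taylor polynomial creates a band of volume at least $ct^{d/\alpha}$. Unlike the usual margin assumption, $\Gamma(\tau_o)<\infty$ is a property of the observational distribution alone, once the bias class is fixed.

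### 5.3 Optimal Rates and the Gain from Adaptivity

**Theorem 3 (Minimax rates).** *Let $0<\alpha<\beta$, $s\in\{0,1\}$ and $n_P\ge n\ge2$.*

*(a) If $\|\tau_o\|_{C^\alpha}\le1$, $\Gamma(\tau_o)<\infty$ and Assumption 1 holds, then Algorithm 1 satisfies $\sup_{\delta,\mu_0}\mathbb E\mathcal L_s\le C\varepsilon^{1+s}$, with $\varepsilon$ as in (1).*

*(b) Suppose also that $\alpha<\min(2,d)$. For almost every $\tau_o\in C^\alpha$ of norm at most one,*
$$c\Big[(n\log^2n)^{-\frac{(1+s)\beta}{2\beta+d-b}}+n_P^{-\frac{(1+s)\beta}{2\beta+d}}\Big]\le\mathfrak R_s\le C\Big[n^{-\frac{(1+s)\beta}{2\beta+d-b}}+n_P^{-\frac{(1+s)\beta}{2\beta+d}}\Big].$$
*The logarithm can be deleted for infinitely many $n$. Moreover, $\mathfrak R_s^{\rm fix}\asymp n^{-(1+s)\beta/(2\beta+d)}$.*

*(c) For $\tau_o=0$, we have $\mathfrak R_s\asymp\mathfrak R_s^{\rm fix}\asymp n^{-s\beta/(2\beta+d)}$.*

*The constants may depend on $\tau_o$ and the model parameters, but not on the sample sizes.*

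**Efficiency Gap.** For estimation, subtracting a known $\tau_o$ reduces the problem to the case $\tau_o=0$. For decisions, almost every prior gives a polynomially easier problem than that case. At $\tau_o=0$, the worst-case policy error does not even tend to zero, and adaptivity does not improve the rate.

For example, take $d=2$, $\alpha=1/2$ and $\beta=2$, with ample records and pool. Regret $r$ requires about $r^{-6}$ participants from scratch. The residual estimation bound suggests $r^{-3}$. The best non-adaptive trial needs $r^{-3/2}$, and a two-stage trial needs $r^{-11/8}$.

## 6 Related Works

*Residual learning.* Kallus et al. (2018) correct an observational CATE with a trial. Du et al. (2017) and Cai and Pu (2024) give regression rates for smooth offsets, and Wang et al. (2014) combine offsets with active sampling. J. Gao et al. (2026) study budgeted experiments with observational logs and obtain finite-dimensional estimation rates.

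*Fast rates.* Audibert and Tsybakov (2007) and Qian and Murphy (2011) obtain fast rates under an assumed margin. Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017) do so for active learning. The second row of our table comes from this literature, as do the ideas of screening dyadic cells and of hypercube lower bounds. Here the margin is proved, and different exponents control the boundary and the cost of learning.

*Irregular functions.* The closest precursor of Theorem 2 is the result of Bass and Burdzy (2001, 2023) that Brownian local time is bounded uniformly over Hölder curves of exponent above $1/2$. Catellier and Gubinelli (2016) and Galeati and Gubinelli (2020) study regularization by irregular paths and its prevalence. Our moment bounds adapt local nondeterminism (Berman, 1973; Cuzick and DuPreez, 1982), and our finite-dimensional perturbation follows an idea of Hunt (1994). We know of no earlier bound that is uniform over all smoother perturbations for multivariate fields.

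## 7 Discussion and Conclusion

A rough observational prior lets the trial work at the smoothness of the bias. It also supplies a margin, and that margin makes adaptive recruitment useful.

**Limitations and future work.** We do not quantify $\Gamma(\tau_o)$, so the rates give no numerical sample sizes. Theorem 2 does not cover $2\le\alpha\le d$ or $\alpha=d=1$. Algorithm 1 takes the smoothness parameters as known, and we prove no lower bound for its $\varepsilon_O$ term. We also do not analyze R-Design's greedy policy criterion, for which Theorem 3 provides a benchmark.

# Appendix: Theoretical Analysis Details

## A.1 Proof of Theorem 2

Fix a smooth $\psi$ that equals one on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. Let
$$B(x)=\sum_{j\ge0}w_j\sum_{z\in\mathbb Z^d}\big\{\xi_{jz}+\xi'_{jz}\,(2^jx-z)_1\big\}\,\psi(2^jx-z),\qquad w_j=\frac{c_*2^{-j\alpha}}{(j+1)^2},$$
where $c_*>0$ and we keep only terms whose support meets $\mathcal X$. The coefficients are independent, and are either all uniform on $[-1,1]$ or all standard normal.

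Level $j$ has $C^\alpha$ norm at most $C(j+1)^{-2}$ times its largest coefficient. In the normal case that coefficient is almost surely $O(\sqrt{j+1})$. Hence the series converges in $C^\alpha$ almost surely.

**Proposition A.** *Let $\alpha<\min(2,d)$, and let $f_0\in C^a$ for every $a<\alpha$. For each $\beta>\alpha$ and $L$, almost surely $\Gamma(f_0+B)<\infty$.*

**Step 1: The proposition implies the theorem.** By nesting of Hölder balls, it suffices to treat rational $\beta$ and integer $L$. The sets $\{\Gamma\le M\}$ are closed under uniform convergence, so the property is Borel. With uniform coefficients, $B$ is a continuous image of a compact product of intervals. This proves prevalence.

The Matérn field has reproducing kernel Hilbert space $H^{\alpha+d/2}(\mathbb R^d)$. Consider level $j$ of the series, without its weight and with a deterministic coefficient vector $c_j$. Its $H^r$ norm is at most $C2^{j(r-d/2)}\|c_j\|_2$. For integer $r$ this follows from bounded overlap, and for other $r$ by interpolation.

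Summing over $j$, the map from coefficients in $\ell^2$ to the Hilbert space is a contraction when $c_*$ is small. The Matérn covariance therefore dominates that of the Gaussian series $B$. On an enlarged probability space the field equals $f_0+B$, with $f_0$ independent of $B$. Matérn paths lie in every $C^a$ with $a<\alpha$, and hence so does $f_0$. Now condition on $f_0$.

**Step 2: Preparations.** Put $f=f_0+B$. Fix a small $\eta>0$ and write $a=\alpha-\eta$ and $\bar\alpha=\alpha+\eta$, with $a>1$ if $\alpha>1$. Constants in $O(\eta)$ depend only on $\alpha,\beta,d$. Constants in moment bounds are deterministic. Other constants may depend on $f$, but never on $\delta$ or the scale.

Define the flat set of a function $g$ by
$$F_h(g)=\begin{cases}\{|g|\le h^a\},&\alpha\le1,\\ \{|g|\le h^a,\ |\nabla g|\le h^{a-1}\},&\alpha>1,\end{cases}
\qquad v(h)=\sup_{\delta\in\mathcal H_L}|F_h(f+\delta)|.$$
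Set $\zeta=\alpha$ if $\alpha\le1$. Otherwise fix $\zeta\in(\alpha,\min(d,2\alpha-1))$. In both cases $\zeta<d$. We use three facts.

*(i) Continuity.* The functions $\tau=f+\delta$ are bounded in $C^a$. So a cube of side at most $\ell$ that meets $F_\ell(\tau)$ lies in $F_{C\ell}(\tau)$.

*(ii) Local nets.* Rounding the coefficients of Taylor polynomials gives a set $\mathcal P_\ell$ of at most $C\ell^{-C}$ polynomials with the following property. For every $\delta\in\mathcal H_L$ and every $\ell$-cube, some $P\in\mathcal P_\ell$ has $|\delta-P|\le C\ell^\beta$ there. If $\beta>1$, it also has $|\nabla(\delta-P)|\le C\ell^{\beta-1}$.

*(iii) Local coefficients.* Given $x$, $r\in(0,1]$ and a parity, take the least $j$ of that parity with $3\cdot2^{-j}\le r$. Let $z$ be a lattice point nearest to $2^jx$. The bump $\psi(2^j\cdot-z)$ equals one near $x$ and vanishes near every point at distance at least $r$ from $x$. Also $w_j\ge cr^{\bar\alpha}$ and $2^jw_j\ge cr^{\bar\alpha-1}$.

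Take distinct points $x_1,\dots,x_k$ in an $\ell$-cube $Q$. Put $r_1=\ell$ and $r_i=\min_{i'<i}|x_i-x_{i'}|$. Apply (iii) to each $(x_i,r_i)$ with *even* parity. The $i$th bump equals one near $x_i$ and vanishes near all earlier points. The selected bumps are therefore distinct, and their coefficients act triangularly on the values and gradients of $f$ at these points.

**Step 3: A bound with a small loss in the exponent.** We show that almost surely
$$v(h)\le Ch^{\zeta-O(\eta)}\quad\text{for all }h>0.\tag{2}$$

For dyadic $h$, let $\ell$ be the least dyadic number with $\ell\ge h^{\alpha/\beta}$. Then $\ell^\beta\le Ch^a$, and $\ell^{\beta-1}\le Ch^{a-1}$ if $\alpha>1$. By (ii), for every $\delta$ and $\ell$-cube $Q$ there is $P\in\mathcal P_\ell$ with
$$F_h(f+\delta)\cap Q\subset F_{Ch}(f+P)\cap Q,$$
where $C$ is deterministic.

Fix $Q$ and $P$. Condition on all coefficients except those selected in Step 2, and reveal the selected pairs in order, with $\xi'$ before $\xi$. The value constraint at $x_i$ has conditional probability at most $Ch^a/r_i^{\bar\alpha}$. If $\alpha>1$, the constraint on the first partial derivative contributes a further factor $Ch^{a-1}/r_i^{\bar\alpha-1}$.

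Thus, when $r_i\ge h$, the conditional probability that $x_i\in F_{Ch}(f+P)$ is at most $Ch^{-4\eta}(h/r_i)^\zeta$. When $r_i<h$ this bound is trivial. Since $\int_Qr_i^{-\zeta}dx_i\le Ck\ell^{d-\zeta}$, integrating over $x_k,\dots,x_1$ gives
$$\mathbb E\,|F_{Ch}(f+P)\cap Q|^k\le C_k\big\{h^{-4\eta}(h/\ell)^\zeta\ell^d\big\}^k.$$

There are only polynomially many pairs $(Q,P)$. Apply Markov's inequality with $k$ large, and then Borel–Cantelli. Almost surely, for all small dyadic $h$, each of these volumes is at most $h^{-5\eta}(h/\ell)^\zeta\ell^d$. By (i), the cubes meeting $F_h(f+\delta)$ have total volume at most $v(C\ell)$. Hence
$$v(h)\le h^{-5\eta}(h/\ell)^\zeta\,v(C\ell).$$

Let $\sigma=\liminf_{h\to0}\log v(h)/\log h\in[0,\infty]$. Since $v$ is monotone, this can be computed along dyadic $h$. The last display yields
$$\sigma\ge-5\eta+(1-\alpha/\beta)\zeta+(\alpha/\beta)\sigma.$$
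So $\sigma\ge\zeta-5\eta/(1-\alpha/\beta)$, which proves (2).

**Step 4: Removing the loss when $\alpha>1$.** Choose $\eta$ so small that the exponent in (2) exceeds $a$. Let $t\le1$, $h_0=t^{1/a}$ and $\tau=f+\delta$. The set $F_{h_0}(\tau)$ has volume at most $Ct$.

Every other point with $|\tau|\le t$ satisfies $h^{a-1}<|\nabla\tau|\le(2h)^{a-1}$ for some $h=2^ih_0\le C$ with $i\ge0$. Cover these points by dyadic cubes of side comparable to $ch$, with $c$ small. By (i), the cubes lie in $F_{Ch}(\tau)$.

Since $\nabla\tau$ is $(a-1)$-Hölder, on each cube one partial derivative has constant sign and magnitude at least $h^{a-1}/2$. So $\{|\tau|\le t\}$ fills at most a fraction $Ct/h^a$ of the cube. Summing a geometric series,
$$|\{|\tau|\le t\}|\le Ct+Ct\sum_hh^{-a}v(Ch)\le C't.$$

**Step 5: A cancellation estimate when $\alpha\le1$.** Let $\varphi_t(u)=t^{-1}(1-|u|/t)_+$ and $\chi_t=\varphi_t-\varphi_{2t}$. The function $\chi_t$ has integral zero, $L^1$ norm at most $2$, support in $[-2t,2t]$ and Lipschitz constant at most $2t^{-2}$.

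Choose $p>1$ with $p\alpha<d$, and let $p'$ be its conjugate exponent. Choose $\theta\in(0,1]$ with $2p'\theta\alpha<d$. Take $\eta$ small enough that both inequalities hold for $\bar\alpha$. We claim that for every $\ell$-cube $Q$, polynomial $P$ and even $k$,
$$\mathbb E\Big(\int_Q\chi_t(f+P)\Big)^k\le C_k\big\{\ell^{d-\bar\alpha}(t/\ell^{\bar\alpha})^\theta\big\}^k.\tag{3}$$

Expand the power as an integral over $x_1,\dots,x_k$, and put $d_i=\min_{i'\ne i}|x_i-x_{i'}|$. Apply (iii) to $(x_i,d_i)$ with *odd* parity. This gives a coefficient $\xi^{(i)}$ that affects $x_i$ and none of the other points. Write
$$(f+P)(x_i)=V_i+w^{(i)}\xi^{(i)},\qquad w^{(i)}\ge cd_i^{\bar\alpha}.$$
The vector $V$ is independent of the $\xi^{(i)}$. By the triangular even-level coefficients, it has a density bounded by $C^k\prod_ir_i^{-\bar\alpha}$.

Averaging over $\xi^{(i)}$ replaces $\chi_t$ by $\chi_t*\nu_i$, where $\nu_i$ is the symmetric density of $w^{(i)}\xi^{(i)}$. Because $\int\chi_t=0$,
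$$\|\chi_t*\nu_i\|_1\le\int|\chi_t(u)|\,\|\nu_i(\cdot-u)-\nu_i\|_1\,du\le C\min(1,t/w^{(i)})\le C(t/d_i^{\bar\alpha})^\theta.$$
Therefore
$$\Big|\mathbb E\prod_i\chi_t\big((f+P)(x_i)\big)\Big|\le C^k\prod_ir_i^{-\bar\alpha}(t/d_i^{\bar\alpha})^\theta.$$

Rescale $Q$ to the unit cube. By Hölder's inequality, (3) follows if $\prod_ir_i^{-p\bar\alpha}$ and $\prod_id_i^{-p'\theta\bar\alpha}$ are integrable. The first is integrable by successive integration, since $p\bar\alpha<d$.

For the second, join each point to its nearest neighbour. For almost every configuration the distances are distinct, and the resulting graph is a forest: the longest edge of a cycle could not be chosen by either endpoint. Each edge has length at most one and is chosen at most twice. The product is thus bounded by
$$\sum_{\text{forests}}\ \prod_{\text{edges }\{i,i'\}}|x_i-x_{i'}|^{-2p'\theta\bar\alpha}.$$
Integrating out one leaf at a time shows that this is integrable. This proves (3).

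**Step 6: Removing the loss when $\alpha\le1$.** Put $\kappa=(\alpha+\beta)/2$. For dyadic $t$, choose a dyadic $\ell$ with $\ell^\kappa\asymp t$. By (3), Markov's inequality and Borel–Cantelli, almost surely for all small dyadic $t$,
$$\max_{Q,\ P\in\mathcal P_\ell}\Big|\int_Q\chi_t(f+P)\Big|\le C\ell^{\,d-\alpha+\theta(\kappa-\alpha)-3\eta}.\tag{4}$$

Fix any $\delta$ and put $\tau=f+\delta$. Only cubes meeting $\{|\tau|\le3t\}$ contribute to $\int\chi_t(\tau)$. By (i) and (2), there are at most $C\ell^{\alpha-d-O(\eta)}$ of them.

On each such cube, replace $\delta$ by its polynomial from (ii). For small $t$ the approximation error $C\ell^\beta$ is below $t$. The integrand therefore changes by at most $C\ell^\beta t^{-2}\mathbf 1\{|\tau|\le3t\}$. By (2), $|\{|\tau|\le3t\}|\le Ct^{1-O(\eta)}$. Together with (4), this gives
$$\sup_\delta\Big|\int\varphi_t(f+\delta)-\int\varphi_{2t}(f+\delta)\Big|\le C\ell^{\theta(\kappa-\alpha)-O(\eta)}+C\ell^{\beta-\kappa-O(\eta)}.$$

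For small $\eta$ both exponents are positive, so the right side is summable over dyadic $t$. Hence $\int\varphi_t(f+\delta)$ is bounded uniformly in $\delta$ and dyadic $t$. Finally, $\mathbf 1\{|u|\le t/2\}\le2t\varphi_t(u)$. This proves Proposition A. ∎

## A.2 A Testing Lemma

**Lemma B.** *Suppose a design has worst-case risk $R$. For every $\delta_0\in\mathcal H_{L-2}$ and dyadic $h$, there is a union $S$ of at most $Cnh^{2\beta}$ $h$-cubes such that*
$$R\ge ch^{s\beta}\,p_{\rm tar}\big(\{|\tau_o+\delta_0|\le h^\beta\}\setminus S\big).$$
*If the design is non-adaptive, $S$ does not depend on $\delta_0$. If $n_Ph^{2\beta+d}\le c$, then $S$ is empty.*

*Proof.* Take $\mu_0=0$. For each $h$-cube $Q$, let $g_Q\in[0,1]$ be a rescaled smooth bump that equals one on $Q$ and is supported inside its concentric triple $3Q$. Split the cubes into $3^d$ classes, within which the triples have disjoint interiors. Let $e=c_0h^\beta$, with $c_0\le1$ so small that $\|e\sum\omega_Qg_Q\|_{C^\beta}\le1$ for any class and any signs $\omega_Q$.

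Cover $[-h^\beta,h^\beta]$ by a bounded number of intervals $[u-e/2,u+e/2]$ with $|u|\le1$. For each interval and class, consider
$$\delta_\omega=\delta_0-u+e\sum_Q\omega_Qg_Q\in\mathcal H_L$$
with independent uniform signs. Let $N_Q$ be the expected number of recruits in $3Q$, averaged over $\omega$. Call $Q$ *heavy* if $N_Q>1/(4e^2)$. At most $4ne^2$ cubes of the class are heavy.

Flipping $\omega_Q$ changes outcome means by at most $2e$, and only in $3Q$. By the chain rule, the Kullback–Leibler divergence between the two transcripts averages at most $2e^2N_Q$. If $Q$ is not heavy, Pinsker's and Jensen's inequalities bound the average total variation by $1/2$.

At any $x\in Q$ with $|\tau_o(x)+\delta_0(x)-u|\le e/2$, the effect has sign $\omega_Q$ and magnitude at least $e/2$. If $Q$ is not heavy, the policy therefore errs at $x$ with average probability at least $1/4$. Integrate over $x$, sum over intervals and classes, and let $S$ be the union of all heavy cubes.

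For non-adaptive designs, $N_Q$ does not depend on $\delta$. For all designs, $N_Q\le n_P(3h)^d$. These facts give the last two claims. ∎

All these instances can arise from hidden confounding with one observational law. Let $Y(0)\sim N(0,1)$ and $Y(1)\sim N(\tau,1)$ be independent given $x$. In the observational study, treat with probability $\frac12\exp(-L^2)$ times the ratio of the $N(\tau_o,\frac12)$ and $N(\tau,1)$ densities at $Y(1)$. This ratio is at most $\sqrt2\exp(\delta^2)$, so the probability is valid. The observed law has contrast $\tau_o$ and does not depend on $\delta$.

## A.3 Proof of Theorem 1

The lower bound is Lemma B. For the upper bound, put $m=n/(C\log^2n)$. We may assume $m\ge1$, since the term $C/n$ covers bounded $n$.

**Step 1: Local estimation.** On any $h$-cube, $Ch^{-2\beta}\log n$ participants suffice to estimate $\tau$ uniformly within $(h/2)^\beta/2$, with failure probability at most $n^{-2}$. To see this, divide the cube into a bounded number of subcubes on which the polynomial approximation error of $\delta$ is at most half this tolerance. Sample each subcube uniformly with randomized arms, and project $Z_i-\tau_o(X_i)$ onto polynomials. Each of the boundedly many coefficients is an average of sub-Gaussian variables.

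**Step 2: Refinement.** For $h=1,1/2,\dots$, maintain a union $A$ of $h$-cubes and an estimate with $|\hat\tau-\tau|\le h^\beta/2$ on $A$. Initialize with $A=\mathcal X$ using Step 1.

Let $D=\{x\in A:|\hat\tau(x)|\le h^\beta/2\}$. Keep the $\lfloor mh^{2\beta}\rfloor$ cubes of $A$ with the largest $p_{\rm tar}(D\cap Q)$, or all of them if there are fewer. On the others, fix the policy by the sign of $\hat\tau$. Apply Step 1 to the kept cubes, which form the next $A$.

**Step 3: Accounting.** There are $O(\log n)$ levels, each costing $O(m\log n)$, so the budget is respected. With probability at least $1-1/n$, all local estimates succeed. Errors on the cubes dropped at level $h$ then occur only in $D\subset\{|\tau|\le h^\beta\}$. Because the kept cubes cover the most mass of $D$, these errors cost at most $\Psi_L(m)$. Sum over levels. ∎

## A.4 Proof of Theorem 3: Upper Bounds

The loss is bounded, so we may assume $\varepsilon$ is small. Enrolment at each stage is conditionally binomial with mean at most $n/(2K)$. An abort thus has probability at most $K\exp(-cn)\le C\varepsilon^2$, and we analyze the algorithm without it.

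**Step 1: Successful screening.** Let $G_k$ be the event that, for each $2\le k'\le k$, every centre examined at stage $k'$ satisfies $|\hat\tau_{k'-1}-\tau|\le h_{k'}^b$. This event is determined before stage $k$ recruits.

On $G_k$, all decisions fixed so far are correct, because $\tau$ varies by at most $\Lambda h^b$ on an $h$-cube. For $k\ge2$ we also have $A_k\subset\{|\tau|\le(2\Lambda+2)h_k^b\}$, so $|A_k|\le C\,\Gamma(\tau_o)h_k^b$.

By (1) and the choice of $\rho$,
$$n_P\ge ch_K^{-(2\beta+d)},\qquad n\ge ch_K^{-(2\beta+d-b)}\asymp h_1^{-(2\beta+d)}.$$
It follows that $m_k\ge ch_k^{-(2\beta+d)}$ on $G_k$, for every $k$.

**Step 2: Estimation error.** Since $\mathbb E[Z_i\mid X_i]=\tau(X_i)$, on $A_k$ we have
$$\hat\tau_k-\tau=(I-\Pi_{h_k})(\hat\tau_o-\tau_o)-(I-\Pi_{h_k})\delta+M_k.$$
Given the past, $M_k(x)$ is a centred average of $m_k$ independent terms.

The kernel $\Pi_h(x,\cdot)$ is bounded by $Ch^{-d}$ and supported on one cube. By Minkowski's inequality, the first term has $L^q(\mathbb P)$ norm at most $C_q\varepsilon_O$. The second is at most $Ch_k^\beta$. On $G_k$, Rosenthal's inequality bounds the conditional $L^q$ norm of the third by $C_q(m_kh_k^d)^{-1/2}$ for $q\ge2$. Hence
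$$\big\|(\hat\tau_k(x)-\tau(x))\,\mathbf 1\{G_k,\ x\in A_k\}\big\|_{L^q(\mathbb P)}\le C_qh_k^\beta.\tag{5}$$

**Step 3: Screening rarely fails.** By (5) and a union bound,
$$\mathbb P(G_k\setminus G_{k+1})\le C_qh_{k+1}^{-d}\big(h_k^\beta/h_{k+1}^b\big)^q\le C_q'h_{k+1}^{q(\rho\beta-b)-d}.$$
Here $\rho\beta>b$, and each $h_k$ is comparable to a fixed positive power of $\varepsilon$. Taking $q$ large gives $\mathbb P(G_K^c)\le C\varepsilon^2$.

**Step 4: Final decisions.** On $G_K$, an error at $x$ requires $x\in A_K$ and $|\hat\tau_K(x)-\tau(x)|\ge|\tau(x)|$. Use (5) with $q=3$, and split into the shells where $|\tau|\le\varepsilon$ or $|\tau|\asymp2^i\varepsilon$:
$$\mathbb E\mathcal L_s\le C\varepsilon^2+C\int|\tau|^s\min\{1,(\varepsilon/|\tau|)^3\}\le C\varepsilon^2+C\,\Gamma(\tau_o)\,\varepsilon^{1+s}\sum_{i\ge0}2^{i(s-2)}.$$

This proves (a). With Theorem 2 and $\varepsilon_O=0$, it gives the adaptive upper bound in (b).

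A single stage with $A_1=\mathcal X$ and $h\asymp n^{-1/(2\beta+d)}$ also satisfies (5). Step 4 then gives the non-adaptive upper bound in (b). For (c), use the same stage with $\mathcal L_1\le C\int|\hat\tau_1-\tau|$ and $\mathcal L_0\le1$. ∎

## A.5 Proof of Theorem 3: Lower Bounds

**Step 1: The zero prior.** In Lemma B take $\delta_0=0$ and $h\asymp n^{-1/(2\beta+d)}$, small enough that $|S|\le1/2$. The band is all of $\mathcal X$, which proves (c).

**Step 2: Averaging over constant biases.** For general $\tau_o$, put $w=h^\beta$ and
$$a_Q(u)=|\{x\in Q:|\tau_o(x)-u|\le w\}|,\qquad\text{so that}\quad\int_{-2}^2a_Q(u)\,du=2wh^d.$$
Apply Lemma B with $\delta_0=-u$, call the resulting set $S_u$, and integrate over $u$:
$$R\ge cw^s\Big(2w-\int_{-2}^2\sum_{Q\subset S_u}a_Q(u)\,du\Big).\tag{6}$$

For a small enough $h\asymp n_P^{-1/(2\beta+d)}$, all $S_u$ are empty. For a non-adaptive design and a small enough $h\asymp n^{-1/(2\beta+d)}$, they all equal one set of volume at most $1/2$. In both cases $R\ge cw^{1+s}$. This gives the pool term and the non-adaptive lower bound.

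**Step 3: Adaptive designs.** Define
$$E_h(\tau_o)=\frac{h^{b-d}}{w}\sum_Q\iint_{Q\times Q}\mathbf 1\{|\tau_o(x)-\tau_o(y)|\le2w\}\,dx\,dy.$$
Then $\sum_Q\int a_Q(u)^2du\le2w^2h^{d-b}E_h$. Each $S_u$ has at most $Cnw^2$ cubes. By Cauchy–Schwarz, the integral in (6) is at most $w(Cnw^2h^{d-b}E_h)^{1/2}$. Consequently,
$$nE_h(\tau_o)\le ch^{-(2\beta+d-b)}\quad\Longrightarrow\quad R\ge ch^{(1+s)\beta}.\tag{7}$$

**Step 4: Bounding $E_h$ for almost every prior.** There is a map $W:\mathcal X\to\mathbb R^D$, for some finite $D$, with coordinates in $C^\alpha$ and $|W(x)-W(y)|\asymp|x-y|^b$. For $\alpha\ge1$ take $W(x)=x$. For $\alpha<1$ use Assouad's (1983) theorem: a doubling metric raised to a power in $(0,1)$ admits a bi-Lipschitz embedding into a Euclidean space.

Let $\lambda$ be uniform on the Euclidean unit ball of $\mathbb R^D$. The variable $\langle\lambda,W(x)-W(y)\rangle$ has density at most $C|x-y|^{-b}$. Since $b<d$, for every $f_0\in C^\alpha$,
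$$\mathbb E\,E_h(f_0+\langle\lambda,W\rangle)\le Ch^{b-d}\sum_Q\iint_{Q\times Q}|x-y|^{-b}\,dx\,dy\le C.$$
Markov's inequality with Borel–Cantelli gives $E_{2^{-j}}=O(j^2)$ almost surely. Fatou's lemma gives $\liminf_jE_{2^{-j}}<\infty$ almost surely. Each $E_h$ is upper semicontinuous, so these properties define a prevalent Borel set. Intersect it with the set from Theorem 2.

By the first property, (7) applies for every $n\ge2$ with a small enough $h\asymp(n\log^2n)^{-1/(2\beta+d-b)}$. By the second, it applies with $n\asymp h^{-(2\beta+d-b)}$ along an infinite sequence of scales. This completes (b). ∎
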